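# Hypercolumns of coherent states and a sharp coverage principle for the primary visual cortex

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypercolumn is the family of isotropic Gaussian Gabor functions with a given centre, width $\sigma$ and nonzero spatial frequency, taken in all orientations. We prove that hypercolumns at an arbitrary set of centres determine all tempered images, or span a frame of subspaces of $L^2(\mathbb R^2)$, exactly when the coherent states of one degree of freedom at the same points, with Planck cell $4\pi\sigma^2$, have the corresponding property. In the Gaussian random wave model of orientation maps with wave number $\Omega$, the hypercolumns at the pinwheels are almost surely complete in $L^2$ if and only if $\Omega\sigma\ge1$. For every stationary ergodic map of finite variance and bandwidth $\Omega$, their completeness requires $\Omega\sigma\ge1/\sqrt2$, and this constant is optimal. In the Gaussian model we also prove that, almost surely, the moduli of the responses on any open patch of the map determine every tempered image up to a constant phase.

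## 1 Introduction

Deciding which subfamilies of coherent states still determine a vector is a problem as old as the von Neumann lattice. For one degree of freedom the answer is a density of one state per Planck cell, both for the completeness of lattices [6, 7] and for frames [8, 9]. In higher dimension density alone no longer decides. Sufficient conditions are known for sampling on smooth, uniformly flat complex hypersurfaces [10], but the hypersurfaces that we will meet are singular.

Barbieri, Citti, Sanguinetti and Sarti [1] observed that the primary visual cortex (V1) poses a problem of this kind. Its cells filter images with coherent states of the Heisenberg group $\mathbb H^2$, but use only a two dimensional set of the four parameters, selected by an orientation map. They related these filters to the Euclidean group $SE(2)$ and modelled the map by a random wave of a single wave number $\Omega$.

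The *coverage principle* [11] holds that orientations must recur often enough, compared with the size of the receptive fields, for the image to be represented. Barbieri [3] pointed out that this principle had no proof in terms of image reconstruction, and that the relevant notion of size had no quantitative meaning. The closest result we know is [4]. It treats band-limited images and finitely many orientations on shifted lattices, and reduces the frame condition to a family of matrices that is then studied numerically.

We prove a sharp coverage principle, with no band limitation on the image, for the places where V1 has all orientations available: the hypercolumns at the pinwheel centres. The receptive fields are isotropic Gabor functions of fixed width $\sigma$ and fixed nonzero frequency. The key fact is a reduction from $\mathbb H^2$ to $\mathbb H^1$. The cortical plane behaves as the phase plane of one degree of freedom, a whole hypercolumn as a single coherent state, and the Planck cell has area $4\pi\sigma^2$ whatever the frequency. For the Gaussian form of the maps of [1], the critical relation is then $\Omega\sigma=1$.

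We also consider the cells away from the pinwheels, when only the moduli of their responses are retained, as in the energy model of complex cells. Gabor phase retrieval fails on lattices [21] and holds on suitably constructed discrete sets [22]. Here the set is imposed by the map, and it contains a single value of the frequency modulus. We show that the Gaussian maps almost surely allow phase retrieval. This is a uniqueness statement, with no claim of stability.

Section 2 contains the reduction, for completeness in Theorem 2.4 and for frames in Theorem 2.8. Theorem 2.9 gives the exact threshold for stationary ergodic sets of centres. In Section 3 we bound the density of pinwheels, deduce the coverage principle in Theorem 3.3, and treat complex cells in Theorem 3.5.

## 2 Hypercolumns and coherent states

### 2.1 Hypercolumns in the Bargmann space of $\mathbb H^2$

We identify $\mathbb R^2$ with $\mathbb C$ and write $K$ for constants that may change from line to line. Fix $\sigma,\varrho>0$. The responses to an image $f\in\mathcal S'(\mathbb R^2)$ are
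$$F(q,p)=\langle\psi_{q,p},f\rangle,\qquad \psi_{q,p}(x)=\frac1{\sigma\sqrt\pi}\,e^{ip\cdot(x-q)}e^{-|x-q|^2/2\sigma^2}.$$
We write $F(q,\theta)$ when $p=\varrho e^{i\theta}$.

**Definition 2.1.** The *hypercolumn* at $q$ is the family $\{\psi_{q,p}:|p|=\varrho\}$, and $\Pi_q$ is the orthogonal projection onto its closed span. A set $P\subset\mathbb R^2$ is *complete* for a space of images if the only $f$ in that space with $F(q,\theta)=0$ for all $q\in P$ and all $\theta$ is $f=0$. It is *stable* if
$$\sum_{q\in P}\|\Pi_qf\|^2\asymp\|f\|^2,\qquad f\in L^2(\mathbb R^2).$$

In polar coordinates around $q$, the range of $\Pi_q$ has the orthogonal basis $J_n(\varrho r)e^{in\alpha}e^{-r^2/2\sigma^2}$, $n\in\mathbb Z$. Stability means that these angular harmonics, once normalized, form a frame. Some normalization is unavoidable, since even the full $SE(2)$ orbit of a Gabor function is not a frame for $L^2$ [4].

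For an entire function $G$ on $\mathbb C^d$ put $[G](w)=|G(w)|e^{-|w|^2/2}$. Let $\mathbb F_d$ be the Bargmann space, with $\|G\|^2=\pi^{-d}\int[G]^2$. Let $\mathbb E_d$ be the space of entire functions for which $[G]$ grows at most polynomially. The variables
$$a=\frac{q-i\sigma^2p}{2\sigma},\qquad b=\frac{\bar q-i\sigma^2\bar p}{2\sigma}$$
differ from the usual Bargmann variables by a unitary matrix. By [5], the relation
$$F(q,p)=e^{iq\cdot p/2}\,e^{-(|a|^2+|b|^2)/2}\,G(a,b)$$
therefore identifies $L^2(\mathbb R^2)$ isometrically with $\mathbb F_2$, and $\mathcal S'(\mathbb R^2)$ with $\mathbb E_2$. The conjugate image $\bar f$ corresponds to $G^*(a,b)=\overline{G(\bar b,\bar a)}$. Translating $f$ by $2\sigma c$ translates $[G]$ by $(c,\bar c)$. In one variable, the Weyl operators likewise translate $[g]$.

From now on we set
$$c=\frac q{2\sigma},\qquad C=\frac P{2\sigma},\qquad\kappa=\frac{\sigma\varrho}2,\qquad R_c(a,b)=(a-c)(b-\bar c)+\kappa^2 .$$

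**Lemma 2.2.** *We have $F(q,\cdot)=0$ if and only if $R_c$ divides $G$. If this holds at finitely many distinct points, the product of the corresponding $R_c$ divides $G$.*

*Proof.* With $\zeta=-ie^{i\theta}$, the point $(q,\theta)$ corresponds to
$$(a,b)=(c+\kappa\zeta,\ \bar c-\kappa/\zeta).\tag{1}$$
As $\zeta$ ranges over $\mathbb C\setminus\{0\}$, this parametrizes the smooth conic $R_c=0$. By the identity theorem, $G$ vanishes for $|\zeta|=1$ exactly when it vanishes on the conic. Distinct conics meet in finitely many points, so the divisions can be performed one after another. ∎

### 2.2 Reduction to the Heisenberg group $\mathbb H^1$

The pairing of $g\in\mathbb E_1$ with the canonical coherent state at $c$ is $g(c)e^{-|c|^2/2}$. The Planck cell has area $\pi$ in the variable $c$, hence $4\pi\sigma^2$ in the variable $q$. To compare one and two variables without any separation assumption on $C$, we use an averaged form of Jensen's formula.

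**Lemma 2.3.** *Let $h\not\equiv0$ be entire, with $[h](a)\le K(1+|a|)^N$ and $N\ge0$.*

*i) As $r\to\infty$, the zeros $c$ of $h$, counted with multiplicity, satisfy*
$$\#\{|c|\le r\}=O(r^2),\qquad\sum_{0<|c|\le r}|c|^{-2}=O(\log r),\qquad\sum_{|c|>r}|c|^{-3}=O(1/r).$$

*ii) Let $c_1,\dots,c_n$ be zeros, each repeated at most as often as its multiplicity, with $0<|a-c_j|\le T$. For $\delta>0$ and $\nu\in\{1,2\}$,*
$$[h](a)\prod_{j=1}^n\Big(1+\frac{\delta^\nu}{|a-c_j|^\nu}\Big)^{1/\nu}\le K(1+|a|+T)^N\exp\Big(\int_0^T\frac{\delta^\nu s\,ds}{s^\nu+\delta^\nu}+\frac{n\delta^\nu}{T^\nu}\Big).$$

*Proof.* Jensen's formula on the circle of centre $a$ and radius $t\le T$ gives
$$\log[h](a)+\sum_j\log^+\frac t{|a-c_j|}\le\log\big(K(1+|a|+T)^N\big)+\frac{t^2}2.\tag{2}$$
Fixing $a$ with $h(a)\ne0$ gives the first estimate in i), and the others follow by partial summation.

For ii), let $\tau$ be a random variable with $\mathbb P(\tau>s)=\delta^\nu/(s^\nu+\delta^\nu)$. Take expectations in (2) with $t=\min(\tau,T)$. The mean of $t^2/2$ is the integral in the statement, and for $0<d\le T$,
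$$\mathbf E\log^+\frac td=\int_d^T\frac{\delta^\nu}{s^\nu+\delta^\nu}\frac{ds}s\ge\frac1\nu\log\Big(1+\frac{\delta^\nu}{d^\nu}\Big)-\frac{\delta^\nu}{T^\nu}.\qquad∎$$

**Theorem 2.4.** *A set $P\subset\mathbb R^2$ is complete for $\mathcal S'(\mathbb R^2)$ if and only if no nonzero $g\in\mathbb E_1$ vanishes on $C$. Equivalently, the canonical coherent states at the points of $C$ determine every tempered distribution on the line.*

*Proof.* **From one variable to two.** Let $g\in\mathbb E_1\setminus\{0\}$ vanish on $C$. After a translation, $0\notin C$. Put
$$G(a,b)=g(a)\,\overline{g(\bar b)}\,\prod_{c\in C}\frac{R_c(a,b)}{(a-c)(b-\bar c)}\,e^{-\kappa^2/|c|^2},\qquad r=2+2\kappa+|a|+|b|.$$
For $|c|>2r$ the logarithm of the factor is $O(r/|c|^3)$. By Lemma 2.3 i), these factors have a convergent and bounded product. The denominators cancel against zeros of $g$, so $G$ is entire, nonzero and divisible by every $R_c$.

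For $|c|\le2r$ we use the Cauchy–Schwarz inequality
$$|R_c(a,b)|\le(|a-c|^2+\kappa^2)^{1/2}\,(|\bar b-c|^2+\kappa^2)^{1/2}.$$
Apply Lemma 2.3 ii) to $g$ at $a$ and at $\bar b$, with $\nu=2$, $\delta=\kappa$ and $T=3r$. The integral is $O(\log r)$ and $n\delta^2/T^2=O(1)$. Hence $G\in\mathbb E_2$, and $P$ is not complete.

**From two variables to one.** Let $G\in\mathbb E_2\setminus\{0\}$ be divisible by every $R_c$, $c\in C$. Choose $b_0$ with $h=G(\cdot,b_0)\not\equiv0$, and translate so that $b_0=0$. By Lemma 2.2 the points
$$c'=c+\kappa^2/\bar c,\qquad c\in C\setminus\{0\},$$
are zeros of $h\in\mathbb E_1$, counted with multiplicity. So $C$ can accumulate only at $\bar b_0$. As $b_0$ can be chosen in more than one way, $C$ is locally finite.

The finitely many points with $|c|\le\kappa$ are handled by a polynomial factor. For the others $|c|\le|c'|\le2|c|$, and we put
$$g(a)=h(a)\prod_{|c|>\kappa}\frac{1-a/c}{1-a/c'}.$$
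For $r=|a|\ge2$, each factor differs from $1$ by
$$\Big|\frac{a(c-c')}{c(c'-a)}\Big|\le\frac{4\kappa^2r}{|c'|^2\,|c'-a|}.$$
We distinguish three ranges.

- If $|c'|>2r$, this is at most $8\kappa^2r/|c'|^3$. These factors have a convergent and bounded product.
- If $|c'|<r/2$, it is at most $8\kappa^2/|c'|^2$. These factors contribute at most a power of $r$.
- Otherwise it is at most $\delta/|c'-a|$, with $\delta=16\kappa^2/r$. Apply Lemma 2.3 ii) to $h$ with $\nu=1$ and $T=3r$. The integral is at most $\delta T=O(1)$, and $n\delta/T=O(1)$.

Thus $g$ is a nonzero element of $\mathbb E_1$ with the required zeros. ∎

**Remark 2.5.** Two by-products of the proof will be needed.

i) If a nonzero $g$ vanishes on $C$ and $g(a)=O(e^{\alpha|a|^2})$ with $0<\alpha<1/2$, then $P$ is not complete for $L^2$. Indeed, dilating $a,b,c,\kappa$ by $\sqrt{2\alpha}$, the first construction gives $|G|\le Kr^Ne^{\alpha(|a|^2+|b|^2)}$.

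ii) For fixed $C$, $\kappa$ and $b_0$, the map $h\mapsto g$ of the second construction is linear and injective. It raises the exponent of polynomial growth by at most a fixed amount.

### 2.3 Frames of hypercolumns

A set $C$ is *sampling* if $\sum_{c\in C}[g](c)^2\asymp\|g\|^2$ on $\mathbb F_1$. It is *relatively separated* if its number of points in a unit disc is uniformly bounded. Let $D^-$ denote the lower Beurling density. The theorem of Seip and Wallstén [8] states that $C$ is sampling if and only if it is relatively separated and contains a separated subset with $D^->1/\pi$.

Put $M_c^s(g)=\sup_{|a-c|\le s}[g](a)^2$. If $C$ is relatively separated, Cauchy's estimates at the origin and Weyl translations give the standard bounds
$$\sum_{c\in C}M_c^s(g)\le K_s\|g\|^2,\qquad \sum_{c\in C}M_c^s(g)\le2\sum_{c\in C}[g](c)^2+Ks^2\|g\|^2,\tag{3}$$
the second for $s\le1$.

**Lemma 2.6.** *With constants depending only on $\kappa$, we have $\|\Pi_qf\|^2\asymp I_c(G)+I_c(G^*)$, where*
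$$I_c(G)=\int_{|b-\bar c|\ge\kappa}[G]\Big(c-\frac{\kappa^2}{b-\bar c},\,b\Big)^2dA(b).$$

*Proof.* By translation, take $c=0$. Write $G=\sum G_{jk}a^jb^k$, so that $\|G\|^2=\sum j!\,k!\,|G_{jk}|^2$. On the conic $ab=-\kappa^2$,
$$G=\gamma_0+\sum_{n>0}(\gamma_na^n+\gamma_{-n}b^n),\qquad\gamma_n=\sum_kG_{n+k,k}(-\kappa^2)^k\quad(n\ge0),$$
and symmetrically for $\gamma_{-n}$. The functionals $\gamma_n$ are mutually orthogonal, and their common kernel is the kernel of $\Pi_0$. Their squared norms $\sum_k\kappa^{4k}/(k!\,(|n|+k)!)$ lie between $1/|n|!$ and $e^{\kappa^4}/|n|!$. Hence $\|\Pi_0f\|^2\asymp\sum|n|!\,|\gamma_n|^2$.

In polar coordinates, $I_0(G)+I_0(G^*)=\sum m_{|n|}|\gamma_n|^2$, where
$$m_n=\int_{|x|\ge\kappa}\Big(|x|^{2n}+\frac{\kappa^{4n}}{|x|^{2n}}\Big)e^{-|x|^2-\kappa^4/|x|^2}dA(x)\asymp\int_{\kappa^2}^\infty t^ne^{-t}dt\asymp n!\,.\qquad∎$$

**Lemma 2.7.** *Fix a square grid of mesh $L$, and numbers $d>0$ and $n_0>L^2/\pi$. Let $\mathcal A$ be the class of $d$-separated sets that stay at distance at least $d$ from the grid lines and have at least $n_0$ points in each square. The sets of $\mathcal A$ are sampling with a common lower bound.*

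*Proof.* Each is sampling by [8]. If there is no common bound, there are $C_n\in\mathcal A$ and unit vectors $g_n$ with $\sum_{C_n}[g_n]^2<1/n$. Choose a finite union of squares $B_n$ such that $\sum_{C\setminus B_n}[g_n]^2<1/n$ for every $C\in\mathcal A$. Translating by grid vectors, we can make the $B_n$ disjoint. Some set of $\mathcal A$ agrees with $C_n$ on $B_n$ for every $n$. That set is not sampling, a contradiction. ∎

**Theorem 2.8.** *A set $P$ is stable if and only if $C$ is sampling. Equivalently, $P$ is relatively separated and contains a separated subset $P'$ with*
$$D^-(P')>\frac1{4\pi\sigma^2}.$$

*Proof.* **The upper bound.** We have $\|\Pi_q\psi_{q_0,p}\|\ge e^{-|q-q_0|^2/4\sigma^2}$ for $|p|=\varrho$, so the upper bound forces relative separation. Conversely, if $C$ is relatively separated, apply (3) with $s=\kappa$ to $G(\cdot,b)$ and integrate in $b$. This gives $\sum I_c(G)\le K\|G\|^2$, and likewise for $G^*$.

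**Sufficiency.** Let $C'\subset C$ be $3d$-separated with $D^-(C')>1/\pi$. Given $b$ and a grid of mesh $L$, discard the points of $C'$ that lie within $2d$ of the grid lines or within $\max(\kappa,\kappa^2/d)$ of $\bar b$. Move each remaining point $c$ to $c-\kappa^2/(b-\bar c)$, and call the resulting set $C_b$.

The points move by at most $d$, and $O(L)$ points per square are discarded, uniformly in $b$. For large $L$, all the sets $C_b$ therefore belong to one class $\mathcal A$. Lemma 2.7 gives
$$\int[G](a,b)^2\,dA(a)\le K\sum_{a\in C_b}[G](a,b)^2 .$$
Integration in $b$ yields $\|G\|^2\le K\sum I_c(G)$.

**Necessity.** Let $C$ be relatively separated but not sampling. By [8], adding finitely many points does not make it sampling. Adding longer and longer initial parts of a dense sequence, we find unit vectors $g_n$ that tend to zero locally uniformly and satisfy $\sum_C[g_n]^2\le1/n$.

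Consider the unit vector $G(a,b)=g_n(a)\overline{g_m(\bar b)}$. Splitting the integrals at $|b-\bar c|=T\ge\max(\kappa,\kappa^2)$ gives
$$I_c(G)+I_c(G^*)\le\pi M_c^{\kappa^2/T}(g_n)+\pi M_c^{\kappa^2/T}(g_m)+2\pi T^2M_c^T(g_n)M_c^T(g_m).$$
By (3) and dominated convergence, the sum over $c$ of the last term tends to zero as $m\to\infty$. For $m\ge n$, the other terms sum to at most $K(1/n+1/T^2)$. Since $n$ and $T$ are arbitrary, $P$ is not stable. ∎

### 2.4 Stationary sets of hypercolumns

Random sets of pinwheels need not have a uniform density. For one degree of freedom, the completeness of irregular and random families was studied in [12, 13, 14], and the noncritical cases below follow that classical pattern. The critical case is more delicate, because Theorem 2.4 loses a polynomial factor.

**Theorem 2.9.** *Let $P$ be a stationary ergodic simple point process in $\mathbb R^2$ of finite intensity $D$. Then $P$ is almost surely complete for $L^2(\mathbb R^2)$ if $4\pi\sigma^2D\ge1$, and almost surely not complete otherwise.*

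*Proof.* Put $\beta=4\pi\sigma^2D$. By the ergodic theorem, the measures $r^{-2}\sum_{c\in C}\delta_{c/r}$ almost surely converge vaguely to $(\beta/\pi)\,dA$.

**The case $\beta>1$.** The sum in (2), taken over $C$, is asymptotic to $\beta t^2/2$. So no nonzero $g\in\mathbb E_1$ vanishes on $C$, and Theorem 2.4 applies.

**The case $\beta<1$.** Let $\mu_c$ be the uniform probability measure on the disc of centre $c$ and radius $\varepsilon|c|$. At infinity, the density of $\sum\mu_c$ has upper limit at most $\frac\beta\pi\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^2$. Take $\varepsilon$ small and discard finitely many points, to be restored later by a polynomial factor. The density is then everywhere at most $\beta'/\pi$, for some $\beta'<1$. In
$$\varphi(a)=\frac{\beta'}2|a|^2+\sum_c\Big(\log|a-c|-\int\log|a-x|\,d\mu_c(x)\Big)$$
the sum is locally finite and its terms are nonpositive. Moreover $\Delta\varphi\ge2\pi\sum\delta_c$, so $\varphi$ is subharmonic.

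By [15, Theorem 4.4.4], there is a nonzero entire $g$ with $\int|g|^2e^{-2\varphi}(1+|a|^2)^{-3}dA<\infty$. It vanishes at the poles of $\varphi$, and it is $O(e^{\alpha|a|^2})$ for every $\alpha>\beta'/2$. Remark 2.5 i) concludes this case.

**The case $\beta=1$.** Let $\mathcal N_1\subset\mathbb F_1$ consist of the functions vanishing on $C$, and $\mathcal N_2\subset\mathbb F_2$ of those divisible by every $R_c$.

Almost surely, each of these spaces has dimension $0$ or $\infty$. Indeed, for an orthonormal basis $G_j$, the dimension is the mass of the density $\pi^{-d}\sum[G_j]^2$. Projected to the $c$-plane, this density defines a stationary random measure. Such a measure cannot have finite positive mass, since its normalized expectation would be a finite, nonzero, translation invariant measure.

We first show that $\mathcal N_1=0$. Otherwise, by ergodicity, it is almost surely nonzero. For an orthonormal basis put $\mathcal K=\sum|g_j|^2\le e^{|a|^2}$. The random measure $\frac1{4\pi}\Delta\log\mathcal K$ is stationary and ergodic, and it dominates $\sum\delta_c$. By Jensen's formula its intensity is at most $1/\pi$, so it equals $\sum\delta_c$. Off $C$ we then have
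$$0=\mathcal K^2\Delta\log\mathcal K=4\sum_{j<k}|g_jg_k'-g_kg_j'|^2 .$$
This forces $\dim\mathcal N_1=1$, which was excluded.

Next, for each $b_0$ the slices $G(\cdot,b_0)$, $G\in\mathcal N_2$, form a finite dimensional space. By Remark 2.5 ii), they embed linearly into the functions that vanish on $C$ and satisfy $[g]=O((1+|a|)^N)$, for a fixed integer $N$. If the dimension exceeded $N+2$, some nonzero such $g$ would vanish to order $N+2$ at a point $a_0\notin C$. Then $g/(a-a_0)^{N+2}$ would be a nonzero element of $\mathcal N_1$. Using $G^*$, the same holds for the slices $G(a_0,\cdot)$.

For some $n$, uncountably many values of $b$ give slice spaces of dimension at most $n$. Hence every determinant $\det(G_i(a_j,b))$ of order $n+1$, with $G_i\in\mathcal N_2$, vanishes identically in $b$. If $\mathcal N_2\ne0$, choose a determinant of maximal order $k$ that does not vanish identically, and let $a_1,\dots,a_k$ be its points. Bordering it by one row and one column shows that any $G\in\mathcal N_2$ with $G(a_j,\cdot)=0$ for all $j\le k$ is zero. So $\mathcal N_2$ is finite dimensional, and therefore almost surely zero. ∎

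## 3 Coverage for orientation maps

### 3.1 The density of pinwheels

An orientation map has the form $\theta=\frac12\arg z$ for a complex field $z$. A *pinwheel* is an isolated zero of $z$ with nonzero winding number. The even and odd cells of orientation $\theta$ supply $F(q,\theta)$ and $F(q,\theta+\pi)$. Every orientation occurs arbitrarily close to a pinwheel, so by continuity the whole hypercolumn is available there.

**Definition 3.1.** A *random map of bandwidth $\Omega$* is a stationary ergodic field $z$ with $\mathbf E|z(0)|^2<\infty$ and spectrum in the disc $|k|\le\Omega$. We always use its real analytic version. The *Gaussian model* is
$$z=-\Omega^{-2}(\partial_{q_1}+i\partial_{q_2})^2v,$$
where $v$ is the real centred Gaussian field with covariance $J_0(\Omega|q|)$.

The Gaussian model is the limit in law of the normalized Riemann sums of the random phase integral in [1]. It is ergodic because its spectral measure has no atoms.

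Part i) below is the classical density of umbilic points [17], and corresponds to the value $\pi$ per squared wavelength found in [18]. Part ii) is a stationary counterpart of Bézout-type counts for exponential sums [19].

**Proposition 3.2.** *Let $D$ be the intensity of pinwheels.*

*i) In the Gaussian model, $D=\Omega^2/4\pi$.*

*ii) The supremum of $D$ over all random maps of bandwidth $\Omega$ is $\Omega^2/2\pi$.*

*Proof.* i) At a fixed point, $z,\partial_qz,\partial_{\bar q}z$ are independent circular Gaussians of variances $1,\Omega^2/4,\Omega^2/4$. The Kac–Rice formula gives
$$D=\pi^{-1}\,\mathbf E\,\big||\partial_qz|^2-|\partial_{\bar q}z|^2\big|=\Omega^2/4\pi.$$

ii) It suffices to bound the intensity of nondegenerate zeros. Indeed, each pinwheel has a zero of $z-\varepsilon$ nearby when $\varepsilon$ is small. By Sard's theorem, for almost every $\varepsilon\in\mathbb C$ these zeros are almost surely nondegenerate, and Fatou's lemma applies.

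The pair $(\operatorname{Re}z,\operatorname{Im}z)$ extends to an entire map $X$ of $w=x+iy\in\mathbb C^2$, with $\mathbf E|X(w)|^2\le Ke^{2\Omega|y|}$. Put $dd^c=\frac i\pi\partial\bar\partial$, and consider the continuous plurisubharmonic functions
$$V=\Omega|y|,\qquad U_M=\max(\log|X|,\,V-M).$$
For a convex function $\phi(y)$ one has $(dd^c\phi)^2=\frac1{2\pi^2}\det D^2\phi\,dx\,dy$. Hence
$$(dd^cV)^2=\frac{\Omega^2}{2\pi}\,dx\otimes\delta_0(y).$$
Let $\chi$ be a test function supported in a ball $B$, and let $U$ be continuous and plurisubharmonic. Integration by parts and the Chern–Levine–Nirenberg inequality [16, Chapter III] give, with supremum norms on $B$,
$$\Big|\int\chi\,\big((dd^cU)^2-(dd^cV)^2\big)\Big|\le K_\chi\|U-V\|\,(\|U\|+\|V\|).\tag{4}$$

Take $U(w)=U_M(Tw)/T$. By the submean inequality, the supremum of $|X|^2e^{-2V}$ on $TB$ has expectation $O(T^4)$. Therefore $\|U-V\|\to0$ in mean square as $T\to\infty$.

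By stationarity, $\mathbf E(dd^cU_M)^2=dx\otimes\mu_M(dy)$ for a measure $\mu_M$. Taking expectations in (4) gives
$$\iint\chi(x,y/T)\,dx\,\mu_M(dy)\longrightarrow\frac{\Omega^2}{2\pi}\int\chi(x,0)\,dx .$$
Thus $\mu_M(\mathbb R^2)\le\Omega^2/2\pi$.

Near a nondegenerate zero, $X$ is biholomorphic. For large $M$, $U_M=\log|X|$ near the boundary of a small ball around that zero. By Stokes' theorem, $(dd^cU_M)^2$ has mass one in the ball. Fatou's lemma as $M\to\infty$ gives $D\le\Omega^2/2\pi$.

For sharpness, let $k_j=\Omega\sin(\frac\pi{2n})\,e^{i\pi j/n}$ and
$$z(q)=\prod_{j=1}^n\sin(k_j\cdot q+\alpha_j)+i\prod_{j=1}^n\sin(k_j\cdot q+\alpha_j'),$$
with independent uniform phases. The spectrum lies in a regular $2n$-gon of circumradius $\Omega$. Almost surely no three of the zero lines are concurrent. So almost every ergodic component has
$$D=\frac1{\pi^2}\sum_{j,l}|\det(k_j,k_l)|=\frac{\Omega^2}{2\pi^2}\,n\sin\frac\pi n,$$
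which tends to $\Omega^2/2\pi$. ∎

### 3.2 The coverage principle

**Statement of the principle.** Let $\Lambda=2\pi/\Omega$. Applying Theorem 2.9 to the intensities in Proposition 3.2 proves the following.

**Theorem 3.3.** *Let $P$ be the set of pinwheels, and let $\varrho>0$ be arbitrary.*

*i) In the Gaussian model, $P$ is almost surely complete for $L^2(\mathbb R^2)$ if*
$$\Omega\sigma\ge1,\qquad\text{that is,}\qquad\Lambda\le2\pi\sigma,$$
*and almost surely not complete otherwise.*

*ii) For every random map of bandwidth $\Omega$ with $\Omega\sigma<1/\sqrt2$, the set $P$ is almost surely not complete for $L^2(\mathbb R^2)$. Whenever $\Omega\sigma>1/\sqrt2$, it is almost surely complete for some random map of bandwidth $\Omega$.*

**Comparison with the experiments.** In [2] the cortical point image is identified with about $4\sigma$, and measurements in the tree shrew are reported to give it approximately the size of the column spacing. Taking $\Lambda\approx4\sigma$ gives $\Omega\sigma\approx1.6$. This is only a rough estimate, but it places the cortex on the complete side of the threshold, and within a factor of two of it.

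### 3.3 Recovering images from complex cells

We now keep one orientation at each point and only the modulus $|F(q,\theta(q))|$. For a constant map this loses information, since $f$ and $e^{2ip\cdot x}\bar f$ give the same moduli.

Suppose that $z(2\sigma c)=Z(c,\bar c)$ with $Z(s,t)$ entire, and put $Z^*(s,t)=\overline{Z(\bar t,\bar s)}$. The zero set of $Z$ is a complex curve through the pinwheels.

**Definition 3.4.** The map is *nondegenerate* if, for some $s_0$, the function $Z(s_0,\cdot)$ has four simple zeros with the following properties. The function $Z^*$ does not vanish at them, and their continuations $t_0(s),\dots,t_3(s)$ have differences $t_j-t_0$, $j=1,2,3$, that are linearly independent over $\mathbb R$ as functions of $s$.

**Theorem 3.5.** *Let the map be nondegenerate and have infinitely many pinwheels. Let $\theta$ be a continuous branch of $\frac12\arg z$ on a nonempty open set $O$. If $f_1,f_2\in\mathcal S'(\mathbb R^2)$ satisfy*
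$$|F_1(q,\theta(q))|=|F_2(q,\theta(q))|\qquad(q\in O),$$
*then $f_1=e^{i\alpha}f_2$ for a real constant $\alpha$.*

Composing reflections is a familiar device in phase retrieval [20], and pairs of involutions attached to a real surface in $\mathbb C^2$ go back to Moser and Webster [23]. Here the involutions act near infinity, where they produce more zeros than a function of order two can have.

*Proof.* **Step 1: complexification.** Let
$$\Sigma=\{(s,t,\zeta):\ ZZ^*\ne0,\ Z=\zeta^4Z^*\},\qquad\pi_\pm(s,t,\zeta)=(s\pm\kappa\zeta,\ t\mp\kappa/\zeta).$$
The surface $\Sigma$ is a fourfold covering of the connected set $\{ZZ^*\ne0\}$. It is connected, because a loop around a simple zero of $Z/Z^*$ multiplies $\zeta$ by $i$. By (1), the hypothesis says that
$$(G_1\circ\pi_+)(G_1^*\circ\pi_-)=(G_2\circ\pi_+)(G_2^*\circ\pi_-)\tag{5}$$
on an open piece of the real surface $t=\bar s$ in $\Sigma$. Hence (5) holds on all of $\Sigma$.

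Near $(s,\zeta)=(s_0,0)$, the equation $Z=\zeta^4Z^*$ has four solutions $t=t_j(s)+O(\zeta^4)$, which are even in $\zeta$. On each of these sheets, $\pi_\pm$ are biholomorphic germs from the coordinates $(s,\zeta)$ to the coordinates $(a,1/b)$. In particular, if one of $G_1,G_2$ is zero then so is the other.

Otherwise put $m=G_1/G_2$. If $m$ is constant, then $|m|=1$ by (5) and we are done. Assume that it is not.

**Step 2: symmetries at infinity.** The $j$-th sheet defines an involution $T_j=\pi_-\circ\pi_+^{-1}$, with
$$T_j(a,b)=\Big(a+\frac{2\kappa^2}b+O(b^{-2}),\ -b+2t_j(a)+O(b^{-1})\Big).$$
By (5), $m\cdot(m^*\circ T_j)=1$. Therefore $m$ is invariant under $S_j=T_j\circ T_0$, $j=1,2,3$, and
$$S_j^{\pm1}(a,b)=\big(a+O(b^{-2}),\ b\pm\tau_j(a)+O(b^{-1})\big),\qquad\tau_j=2(t_j-t_0).\tag{6}$$
These maps are defined and injective on a domain $W=\{|a-s_0|<3\varepsilon,\ |b|>r_0\}$.

Let $\tau=\tau_1(s_0)\ne0$. Shrink $W$ so that $S_1^{\pm1}$ moves $b$ by $\pm\tau$ with an error of at most $|\tau|/4$. For large $r_1$, put
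$$W_\pm=\{|a-s_0|<2\varepsilon,\ |b|>r_1,\ |\arg(\pm b/\tau)|<2\pi/3\}.$$
On $W_\pm$ we have $|b\pm n\tau|\ge\frac12(|b|+n|\tau|)$. So the iterates $(a_n,b_n)=S_1^{\pm n}(a,b)$ stay in $W$ and satisfy $|b_n|\asymp|b|+n$. By (6), $a_n$ converges uniformly to a holomorphic function
$$A_\pm(a,b)=a+O(1/b).$$

**Step 3: $dm\wedge dA_\pm=0$.** Suppose not. Then $A_\pm$ is a local coordinate on a piece of some level curve $m=\mu$, along which $m$ is holomorphic. By Rouché's theorem there is a fixed disc $\Delta$ such that, for all large $n$, the $n$-th iterate of this piece contains a graph $b=\beta_n(a)$ over $\Delta$, with $|\beta_n|\asymp n$.

Apply $S_1^{n_1}S_2^{n_2}S_3^{n_3}$ to this graph, where $0\le n_j\le\delta n$ and $\delta$ is small and fixed. By (6), the orbits keep $|b|\asymp n$. In total $a$ changes by $O(1/n)$, and $b$ changes by $\sum n_j\tau_j(a)+O(1)$. Cauchy's estimate gives $\beta_n'=O(n)$ on smaller discs. So, over a fixed smaller disc $\Delta'$, the image contains the graph of a holomorphic function
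$$\beta_n+n_1\tau_1+n_2\tau_2+n_3\tau_3+O(1).$$

Since the $\tau_j$ are independent over $\mathbb R$, the number of distinct graphs is at least a positive multiple of $n^3$. They all lie in $|b|\le Kn$ and in the zero set of $G_1-\mu G_2\not\equiv0$. Choose $a\in\Delta'$ outside a countable set, so that distinct graphs have distinct values at $a$ and $(G_1-\mu G_2)(a,\cdot)\not\equiv0$. This function has of order $n^3$ zeros in $|b|\le Kn$, which contradicts Lemma 2.3 i).

**Step 4: $m$ is rational.** Let $|a-s_0|<\varepsilon$, and let $b$ be large in the half plane $\pm\operatorname{Re}(b/\tau)\ge0$. Cauchy's estimates give $\partial_aA_\pm=1+O(1/b)$ and $\partial_bA_\pm=O(b^{-2})$. By Step 3, $\partial_am\not\equiv0$, and the single valued function $\partial_bm/\partial_am$ is holomorphic and $O(b^{-2})$ for all large $b$.

In the coordinate $u=1/b$ this reads $\partial_um=\ell\,\partial_am$, where $\ell$ is bounded and so extends holomorphically to $u=0$. Straightening the vector field $\partial_u-\ell\,\partial_a$, which is transverse to $u=0$, shows that $m$ extends meromorphically there.

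Hence $m$ is rational in $b$ for $a$ in an open set. The same holds for $m^*=1/(m\circ T_0)$, so $m$ is rational in $a$ for $b$ in an open set. A function that is holomorphic on a product of discs and rational in each variable separately is rational [24, Chapter IX]. Thus $m$ is rational.

**Step 5: the pinwheels.** Clearing denominators in $(m\circ\pi_+)(m^*\circ\pi_-)-1$ gives a polynomial $H(s,t,\zeta)$ that vanishes on $\Sigma$.

If $H\equiv0$, then $m(a+2\kappa\zeta,b-2\kappa/\zeta)$ does not depend on $\zeta$. So $\partial_am+\zeta^{-2}\partial_bm=0$ for all $\zeta$, and $m$ is constant, contrary to our assumption.

If $H\not\equiv0$, divide it by the greatest common divisor of its coefficients as a polynomial in $\zeta$. It still vanishes on $\Sigma$, and its coefficients now have only finitely many common zeros in $\mathbb C^2$. But at every pinwheel, the whole circle $\{(c,\bar c,\zeta):|\zeta|=1\}$ lies in the closure of $\Sigma$. So each of the infinitely many pinwheels gives a common zero, a contradiction. ∎

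**Corollary 3.6.** *Fix any $\sigma,\varrho,\Omega>0$. In the Gaussian model, the conclusion of Theorem 3.5 holds almost surely, simultaneously for all $O$, $f_1$ and $f_2$.*

*Proof.* There are almost surely infinitely many pinwheels, by Proposition 3.2. Nondegeneracy is invariant under translations, and it is open under locally uniform convergence of $Z$. By ergodicity it suffices to find one nondegenerate map in the support of the Gaussian law. This support contains the maps obtained from finite real sums $v$ of plane waves of wave number $\Omega$.

Two waves at an angle $\pi/4$ give, with $\omega=\Omega\sigma$ and a small real $\eta\ne0$,
$$Z=\cos x+i\eta\cos y,\qquad x=\omega(s+t),\qquad y=e^{i\pi/4}x-i\sqrt2\,\omega s .$$
Let $x_j=\frac\pi2+j\pi$, and let $y_j(s)$ be the value of $y$ at $x=x_j$. Then $Z$ has simple zeros
$$\omega t_j(s)=x_j-\omega s+(-1)^ji\eta\cos y_j(s)+O(\eta^2),\qquad j=0,\dots,3 .$$
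At these zeros $Z^*=-2i\eta\cos y$, which is nonzero for a suitable $s_0$ and all small $\eta\ne0$.

Put $\xi=-\exp(i\pi e^{i\pi/4})$. As $\eta\to0$, the functions $(t_j-t_0)'/\eta$ converge to a common nonzero multiple of
$$(\xi^j-1)e^{iy_0(s)}-(\xi^{-j}-1)e^{-iy_0(s)},\qquad j=1,2,3.$$
A real linear relation among these would give a real polynomial of degree at most three with the four distinct roots $\xi^{\pm1},\bar\xi^{\pm1}$. So they are independent, and the map is nondegenerate for small $\eta$. ∎

## 4 Conclusions

The link between $\mathbb H^2$ and $SE(2)$ found in [1] continues down to $\mathbb H^1$. For completeness among tempered images and for frames, a hypercolumn of isotropic Gabor functions counts as one coherent state in a phase plane with Planck cell $4\pi\sigma^2$. This area is the measure of receptive field size that decides coverage by the pinwheel centres. In the Gaussian model it gives the exact condition $\Lambda\le2\pi\sigma$, while the moduli of the responses on an open patch determine the image up to a phase at every value of $\Lambda$.

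The proofs use the holomorphic structure of isotropic Gaussian profiles. They leave open the threshold for elongated receptive fields, and whether the moduli at the pinwheel centres alone can determine an image.
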